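# Linear and Quadratic Thresholds for Private Behavioral Audit of Machine Unlearning

Claude

*Autonomous unpublished manuscript*

## Abstract

A behavioral audit checks Machine Unlearning by querying the released model, and the answers can reveal which records were retained. Tang, Joshi and Kundu bound this leakage from below through an alignment coefficient that depends on the queries and can vanish. This leaves open how little a well-designed audit can leak.

We show that the answer is governed by the number $m$ of deletions and the linear dimension $d$ of the model's responses. In their setting of known endpoints, every adaptive audit that catches one skipped deletion with error $e$ has average retained-set distinguishability at least $1-e-\tilde O(\sqrt{d/m})$, for every training algorithm and data distribution. When $k$ deletions are skipped, the least possible leakage is $\Theta(\min\{1/k,\ m/(k^2d)\})$.

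Secret training randomness moves the threshold from $d$ to $d^2$. We construct a statistically zero-knowledge, fixed-query audit that uses $O(n+\sqrt{nm})$ parameters for $n$ retained records. We also prove that, at polynomial precision, no private audit exists once $m\gg d^2\log m$.

## 1 Introduction

*Machine Unlearning* (MU) [2, 3] asks a model owner to remove requested records from a trained model. An owner has reasons to skip this work, so compliance must be checked. The simplest check queries the released model. Its answers also depend on the records that remain, whose owners may not wish to be exposed to the auditor.

Tang, Joshi and Kundu [1] formalized this risk. For a fixed query sequence $Q$ answered with Gaussian noise, they prove that an audit with total error $e$ leaves a retained record $z^*$ with membership distinguishability
$$\beta(z^*)\ \ge\ \min\{\gamma_Q,1\}\,(1-e),\qquad \gamma_Q=\frac{|\langle p_Q,c_Q\rangle|}{\|c_Q\|^2}.\tag{1}$$
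Here $c_Q$ and $p_Q$ are the changes in the answers caused by dishonesty and by $z^*$. Their analysis evaluates a given $Q$. It does not decide whether some other audit would be private. They pose the design of private audits as an open question and leave adaptive protocols outside their scope.

In this paper, we find the best bound that holds for all audits. We make the following claim:

> An audit that certifies many deletions generalizes. If it can detect each of $m$ deleted records, and $m$ exceeds a threshold set by the model dimension, then its transcript detects a typical retained record equally well. The threshold is $d$ when the training randomness is known, and $d^2$ up to a logarithm when it is secret.

The table summarizes our results for one skipped deletion. Here $c$ is a universal constant, and the last two rows assume a signal-to-noise ratio polynomial in $m$.

| Auditor knows | Some learner has a private audit | Every audit leaks at least $1-e-o(1)$ |
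|---|---|---|
| other retained records and training coins (leakage as in [1]) | $m\ll d$ | $m\gg d$ |
| other retained records only | $m\le cd^2$ | $m\gg d^2\log m$ |
| neither | $m\le cd^2/n$ and $n\le cd$ | $m\gg d^2\log m$ |

Above the threshold, the factor $\min\{\gamma_Q,1\}$ in Eq. 1 can therefore be replaced on average by $1-o(1)$. Below it, we determine the optimal leakage for known endpoints up to constants.

## 2 Related Works

### 2.1 Machine Unlearning

Exact unlearning reproduces retraining [2, 3], and certified unlearning approximates it, often by adding Gaussian noise to the parameters [4]. Unlearning itself can harm retained records. Chourasia and Shah [5] show that their privacy is necessary under adaptive deletion requests, and Cohen et al. [6] reconstruct them from a sequence of retrained outputs. We consider a single release and ask what a prescribed audit of it must reveal.

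**Definition 1 (Endpoints).** Let $\mu$ be any distribution on records. The retained set $D_r\sim\mu^n$, the unlearned set $D_u=(z_1,\dots,z_m)\sim\mu^m$, the targets $z^*,z_1^*,z_2^*,\ldots\sim\mu$ and the coins $\omega$ of the learner $\mathcal A$ are independent. For a tuple $B$ of records, put
$$\theta_B:=\mathcal A(D_r\cup B;\omega).$$
The honest owner releases $\theta_\emptyset$. A *$k$-skipping* owner releases $\theta_B$, where $B$ consists of the records at $k$ fixed positions of $D_u$. The member and non-member endpoints for $z^*$ are $\theta_{z^*}$ and $\theta_\emptyset$.

The case $k=1$ asks the audit to protect each request. The case $k=m$ is the lazy owner of [1], who deletes nothing.

### 2.2 Auditing Machine Unlearning

Sarmasarkar et al. [7] use membership inference on deleted records to test claimed unlearning guarantees. Luo et al. [8] study how many deletion targets an evaluation with a $d$-dimensional representation can detect selectively. These works concern detection, whereas we study what successful detection discloses. Owners can also forge evidence [9, 10] or intercept queries [11]. Our lower bounds need soundness only against skipping, so they apply to any audit that resists more.

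The auditor holds $D_u$ and side information $W$, a function of $(D_r,\omega)$. Let $P_B$ be the law of the transcript given $(W,D_u,B)$ when $\theta_B$ is released. We use an averaged form of the accountability notion of [1].

**Definition 2 (Error and Leakage).** An audit has *error $e=\alpha+\alpha'$ against $k$ skips* if it accepts each $k$-skipping owner with probability at most $\alpha$ and rejects $\theta_\emptyset$ with probability at most $\alpha'$. Probabilities include the draw of the data. It is *member-complete* if it also rejects $\theta_{z^*}$ with probability at most $\alpha'$. With $B_j^*=(z_1^*,\dots,z_j^*)$, its *leakage* is
$$\bar\beta_k:=\frac1k\sum_{j=1}^k\mathbb E\,\mathsf{TV}\big(P_{B_j^*},P_{B_{j-1}^*}\big).$$

Thus $\bar\beta_1=\mathbb E\,\beta(z^*)$. In general, $\bar\beta_k$ is the distinguishability of one record, averaged over retained sizes $n+1,\dots,n+k$. Some such averaging is needed, since a learner could ignore all datasets smaller than $n+k$. Member-completeness holds for any audit that accepts honest owners regardless of how many records they retain.

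### 2.3 Generalization and Private Set Operations

Yeom et al. [12] relate membership leakage to the generalization gap of the learner. We use the generalization gap of the audit. Its likelihood ratios involve ellipsoids, whose VC dimension is $(d^2+3d)/2$ [13]. We reduce this to $O(d)$ by a Gaussian projection, in the spirit of random-projection arguments for margins [14]. Our quadratic bound is a counting argument analogous to those for lopsided set disjointness [15].

The zero-knowledge audit draws on four known ideas:

- representing sets by polynomials [16];
- Paterson–Stockmeyer evaluation [17], which has also been used for private set intersection [18];
- hiding an input behind a random vector's image under an invertible matrix [19];
- verifying data through linear queries [20].

## 3 Behavioral Auditing of Many Deletions

### 3.1 Threat Model

**Goals.** The owner wants to pass the audit while skipping deletions. The auditor follows the protocol and then uses the transcript to infer whether $z^*$ was retained.

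**Access.** The auditor makes $T$ queries. Each query $x_t$ may depend on $W$, $D_u$, the auditor's coins and all earlier answers. The answer is $f_\theta(x_t)+\sigma\zeta_t$, where $\sigma>0$ and the $\zeta_t$ are independent standard Gaussians. Early stopping is modeled by a null query with $f_\theta\equiv0$. The transcript $\tau$ contains the coins, queries and answers. We say that the *endpoints are known* if $W=(D_r,\omega)$. In that case $\mathsf{TV}(P_{z^*},P_\emptyset)$ is the quantity $\beta(z^*)$ of [1].

**Assumptions.** We restrict only how the model responds to queries. All maps are assumed measurable.

**Definition 3 (Behavioral Rank).** The model has *rank $d$ with distortion $\xi\le1/2$* if, for each $(D_r,\omega)$, there are $\mathbb R^d$-valued maps $\phi$ and $v$ such that, for all queries $x$ and all $k$-tuples $B$,
$$\big|f_{\theta_B}(x)-f_{\theta_\emptyset}(x)-\langle\phi(x),v(B)\rangle\big|\le\xi\,\big|\langle\phi(x),v(B)\rangle\big|.$$

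Any model that is linear in $d$ trained parameters has rank $d$ with $\xi=0$, however it is trained. This includes the logits of a linear head on a frozen network. The posteriors of $\lambda$-regularized binary logistic regression on the unit ball satisfy the inequality with $\xi=\exp(2k/(\lambda n))-1$ (Appendix B).

### 3.2 Bridging Deleted and Retained Records

Let $k=1$, and let $L_z=dP_z/dP_\emptyset$, which exists because the noise is Gaussian. Write $a\wedge b=\min\{a,b\}$. For $K\ge1$, define the *generalization gap* of the audit as
$$\mathsf{gap}_K:=\mathbb E\left|\frac1m\sum_{i=1}^m (L_{z_i}\wedge K)-\int (L_z\wedge K)\,d\mu(z)\right|,\qquad \tau\sim P_\emptyset.$$

**Lemma 3.1 (Transfer by Generalization).** *Let an audit have error $e$ against one skip.*

1. *The leakage satisfies*
$$\bar\beta_1\ \ge\ \frac1m\sum_i\mathbb E\,\mathsf{TV}(P_{z_i},P_\emptyset)-\mathsf{gap}_1\ \ge\ 1-e-\mathsf{gap}_1.$$
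2. *If the audit is member-complete, the attack that declares membership when $L_{z^*}>K$ has false positive rate at most $1/K$ and average true positive rate at least $1-e-\mathsf{gap}_K$.*

*Proof.* Expectations over $\tau$ are under the honest release, where $z^*$ is independent of $(W,D_u,\tau)$. The first inequality follows from
$$\mathsf{TV}(P_z,P_\emptyset)=1-\mathbb E_\tau[L_z\wedge1],$$
and it does not use the verdict. The second holds because the verdict distinguishes $P_{z_i}$ from $P_\emptyset$ with average advantage at least $1-e$.

In part 2, Markov's inequality bounds the false positive rate. Let $I$ be the indicator of acceptance. The true positive rate is
$$\begin{aligned}\mathbb E\big[L_{z^*}\mathbf 1\{L_{z^*}>K\}\big]&\ge\mathbb E[I\,L_{z^*}]-\mathbb E[I\,(L_{z^*}\wedge K)]\\&\ge 1-\alpha'-\frac1m\sum_i\mathbb E[I\,L_{z_i}]-\mathsf{gap}_K.\end{aligned}$$
Each $\mathbb E[I\,L_{z_i}]$ is the probability of accepting a skipping owner, so it is at most $\alpha$. ∎

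### 3.3 The Linear Threshold for Known Endpoints

Put $\Delta(s):=Cs^{-1/2}\log(2+s)$, where $C$ is a sufficiently large universal constant.

**Lemma 3.2 (Adaptive Audits Generalize).** *If the endpoints are known and the model has rank $d$ with distortion $\xi$, then every audit satisfies*
$$\mathsf{gap}_K\le K\big(\Delta(m/d)+14\xi\big).$$

*Proof.* See Appendix A. ∎

The bound does not depend on $T$, $\sigma$, $\mu$ or the size of the parameters. Combining the two lemmas gives our main theorem.

**Theorem 3.3 (Privacy-Audit Transfer without Alignment).** *Suppose the endpoints are known and the model has rank $d$ with distortion $\xi$. Put $\varepsilon=\Delta(m/d)+14\xi$. Every adaptive audit with error $e$ against one skip satisfies*
$$\bar\beta_1\ \ge\ 1-e-\varepsilon.$$
*If the audit is member-complete, then for every $K\ge1$ its transcript supports a membership attack with false positive rate at most $1/K$ and true positive rate at least $1-e-K\varepsilon$.*

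As $\varepsilon\to0$, take $K=\varepsilon^{-1/2}$. An audit with constant error then identifies a $1-e-o(1)$ fraction of retained records at a vanishing false positive rate, the regime emphasized by Carlini et al. [21].

Alignment does not account for this leakage. Let the learner sum uniform unit vectors in $\mathbb R^d$, and let $Q$ read every coordinate. Against the owner who skips $z_i$, we have $\gamma_Q=|\langle z_i,z^*\rangle|$, whose maximum over $i$ has expectation $O(\sqrt{\log(2m)/d})$. At $m=d^2$, the bound in Eq. 1 tends to zero, while ours tends to $1-e$.

Theorem 3.3 is vacuous when $m<d$. It nevertheless implies the optimal bound there, because several small audits can be combined into a large one.

**Theorem 3.4 (Leakage at Every Scale).** *Fix $e\in(0,1)$. Suppose the endpoints are known and the model has rank $d$ with distortion $\xi\le(1-e)/28$. For all $1\le k\le m$, every adaptive audit with error $e$ against $k$ skips satisfies*
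$$\bar\beta_k\ \ge\ c_e\min\left\{\frac1k,\ \frac{m}{k^2d}\right\},$$
*where $c_e>0$ depends only on $e$.*

*Proof.* Choose $s_e\ge1$ so that $\Delta(s)\le(1-e)/4$ for all $s\ge s_e$. Let $r=\lceil 2s_ekd/m\rceil$. Draw $r$ independent copies of $D_u$, and run the audit once for each copy against the same model, with independent coins and noise.

Split each copy into $\lfloor m/k\rfloor\ge m/(2k)$ blocks of size $k$, and treat leftover records as auditor coins. Regard each block as a single record drawn from $\mu^k$. The combined protocol is then an audit of at least $s_ed$ independent records.

For each of these blocks $B$, its own run distinguishes $\theta_B$ from $\theta_\emptyset$ with average advantage at least $1-e$. Apply the first inequality of Lemma 3.1 and Lemma 3.2 to the combined protocol. For the fresh block $B_k^*$, the expected total variation between combined transcripts is at least
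$$1-e-\frac{1-e}4-14\xi\ \ge\ \frac{1-e}4.$$

Given the endpoints and all copies of $D_u$, the runs are independent. Subadditivity of total variation over products, followed by the triangle inequality, gives
$$\frac{1-e}4\ \le\ r\,\mathbb E\,\mathsf{TV}(P_{B_k^*},P_\emptyset)\ \le\ rk\,\bar\beta_k.$$
Finally, $r\le3s_e\max\{1,kd/m\}$. ∎

For the lazy owner, the bound is $\Omega(1/(md))$. Theorem 4.1 shows that it is tight for all $m$, $k$ and $d$.

**Remark 3.5 (Gaussian Parameter Noise).** For linear responses, Theorems 3.3 and 3.4 remain true if the owner adds a secret $\mathcal N(0,\Sigma)$ vector to the released parameters, for any fixed $\Sigma$. The proof is at the end of Appendix A.

### 3.4 The Quadratic Threshold for Secret Coins

We now let $W$ be arbitrary. When $W$ is empty, the attack knows neither the other retained records nor the training coins.

**Theorem 3.6 (Transfer under Any Side Information).** *Let $f_\theta(x)=\langle\theta,\phi(x)\rangle$ for a fixed map $\phi$ into $\mathbb R^d$. Suppose that the signal-to-noise budget*
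$$\Gamma:=T\,\sup\|\theta\|^2\,\sup\|\phi(x)\|^2/\sigma^2$$
*is finite, where the suprema range over possible releases and queries. For every randomized learner and every $W$, both conclusions of Theorem 3.3 hold with*
$$\varepsilon=Cd\sqrt{\frac{\log(2m(1+\Gamma))}{m}}.$$

*Proof.* Condition on $W$. Rescale so that $\sigma=1$, $\|\theta\|\le1$ and $\sum_t\|\phi(x_t)\|^2\le\Gamma$. With $a_t$ the $t$-th answer, put
$$X=\sum_ta_t\phi(x_t),\qquad G=\sum_t\phi(x_t)\phi(x_t)^\top.$$
Let $\nu_B$ be the law of $\theta_B$ given $(W,D_u,B)$. By independence, it depends only on $(W,B)$. The query rule contributes the same factors to every likelihood, so
$$L_z=\frac{\int\exp(\langle X,\theta\rangle-\theta^\top G\theta/2)\,d\nu_z(\theta)}{\int\exp(\langle X,\theta\rangle-\theta^\top G\theta/2)\,d\nu_\emptyset(\theta)}.$$
Thus $D_u$ affects the function $z\mapsto L_z$ only through $(X,G)\in\mathbb R^{d+d^2}$.

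Give this space the norm $\|X\|+\|G\|_F$. The logarithm of each integral is 1-Lipschitz. Hence $(L_z\wedge K)/K$ is 2-Lipschitz in $(X,G)$, with values in $[0,1]$.

We have $X=G\theta+\sum_t\zeta_t\phi(x_t)$, and the last sum is a martingale. Therefore
$$\mathbb E\big[\|X\|+\|G\|_F\big]\le2\Gamma+\sqrt\Gamma\le3(1+\Gamma).$$
Except with probability $1/m$, the pair $(X,G)$ lies in the ball of radius $3m(1+\Gamma)$. This ball has a $1/m$-net $\mathcal N$ with
$$|\mathcal N|\le\big(1+6m^2(1+\Gamma)\big)^{d+d^2}.$$
Hoeffding's maximal inequality over the net gives
$$\mathsf{gap}_K\le K\left(\sqrt{\frac{\log(2|\mathcal N|)}{2m}}+\frac5m\right).$$
Lemma 3.1 completes the proof. ∎

The exponent $2$ comes from counting all entries of $G$, which Lemma 3.2 avoided. Theorem 4.2 shows that it cannot be avoided here.

## 4 Constructing Private Audits

### 4.1 An Optimal Audit for Known Endpoints

**Theorem 4.1 (Tightness).** *For all $n$, $d$, $1\le k\le m$, $\sigma>0$ and $e\in(0,1)$, there is a $d$-dimensional ridge regression problem with an audit of error at most $e$ against $k$ skips and*
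$$\bar\beta_k\le\log^2(3/e)\,\min\left\{\frac1k,\ \frac m{k^2d}\right\}.$$
*The queries are fixed by $D_u$. If $n\le ekd/(3\log(3/e))$, the verdict can be made member-complete and needs no knowledge of $D_r$.*

*Proof.* Let $\pi=\min\{1,\log(3/e)/k\}$. A record $(x,y)$ has $x=0$ with probability $1-\pi$, and otherwise $x$ is a uniform standard basis vector. The label $y$ is independent and uniform on $[0,1]$. Take $f_\theta(x)=\langle\theta,x\rangle$ and
$$\mathcal A(D)=\arg\min_\theta\ \sum_{(x,y)\in D}(\langle\theta,x\rangle-y)^2+\|\theta\|^2.$$
Coordinate $j$ is the sum of the labels at the $j$-th basis vector, divided by one plus their number. The audit asks each input in $D_u$ exactly $\ell$ times and averages the answers.

*Leakage.* A target changes the transcript law only if its input is nonzero and occurs in $D_u$. This has probability at most $\pi\min\{1,\pi m/d\}$, for every $\ell$ and every retained size.

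*Accuracy.* Reject if some average differs from its honest value by more than $\ell^{-1/4}$. A skipped block contains a nonzero input except with probability $(1-\pi)^k\le e/3$. When it does, it almost surely changes a queried coordinate. As $\ell\to\infty$, we get $\alpha'\to0$ and $\limsup\alpha\le e/3$.

*A verdict without $D_r$.* Instead, reject if the average at some coordinate $j$ is within $\ell^{-1/4}$ of $\mathcal A(B)_j$, for some nonempty $B\subseteq D_u$ whose inputs all equal the $j$-th basis vector. These finitely many values have continuous laws and are independent of the retained data. So $\alpha'\to0$ at every retained size.

A skipping owner is caught in the limit whenever the first nonzero skipped input is absent from $D_r$. Hence $\limsup\alpha\le e/3+\pi n/d\le2e/3$. ∎

### 4.2 A Zero-Knowledge Audit with Secret Coins

Here each record is represented by an identifier in a prime field $\mathbb F_p$. The parameters below can be appended to any model, on features that ordinary inputs set to zero.

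**Theorem 4.2 (Zero-Knowledge Behavioral Audit).** *Let $N,m\ge1$, $\sigma>0$ and $\delta\in(0,1)$, and let $p\ge m/\delta$ be prime. There is a randomized learner with responses $\langle\theta,x\rangle$ and*
$$d\le3N+3\sqrt{N(m+1)}$$
*parameters, and a fixed-query audit that uses only $D_u$ and has $\Gamma\le\mathrm{poly}(d,p,1/\delta)$. For every $D_u$ of size $m$ and every dataset $D$, they satisfy the following.*

1. *If $D$ contains a record of $D_u$, the audit accepts $\mathcal A(D)$ with probability at most $\delta$.*
2. *If $D$ is disjoint from $D_u$ and $|D|\le N$, the audit rejects with probability at most $2\delta$. Its transcript is within total variation $\delta$ of a distribution that depends only on $D_u$.*

*Proof.* We first work over $\mathbb F_p$ and then pass to noisy real answers. Let $q=\lceil\sqrt{(m+1)/N}\rceil$ and $d=3Nq$. For a dataset $D$, write $g_D(\mathsf x)=\prod_{z\in D}(\mathsf x-z)$.

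*Encoding.* If $|D|>N$, the learner outputs zero. Otherwise it draws independent uniform polynomials $r_0,\dots,r_{q-1}$ of degree below $2N$ and computes
$$r^\star=\sum_{j<q}\mathsf x^{Nqj}r_j,\qquad u_i=\mathsf x^{Ni}r^\star\bmod g_D\quad(0\le i<q).$$
The pair $(r,u)$ has $2Nq+Nq=d$ coefficients.

*Queries.* Since $m<Nq^2$, the auditor can write
$$g_{D_u}-1=\sum_{i,j<q}\mathsf x^{N(qj+i)}A_{ji},\qquad\deg A_{ji}<N.$$
It asks for the coefficients of
$$y_j=r_j+\sum_{i<q}A_{ji}u_i\qquad(0\le j<q).$$
Each $y_j$ has degree below $2N$, and its coefficients are linear functions of $(r,u)$ determined by $D_u$. The auditor forms $y^\star=\sum_j\mathsf x^{Nqj}y_j$ and accepts if $y^\star(z)\ne0$ for every $z\in D_u$.

Substituting the definitions gives
$$y^\star\equiv r^\star+(g_{D_u}-1)\,r^\star=g_{D_u}\,r^\star\pmod{g_D}.\tag{2}$$

*Soundness.* If $z\in D\cap D_u$ and $|D|\le N$, Eq. 2 gives $y^\star(z)=0$. If $|D|>N$, then $y^\star=0$. The audit rejects in both cases.

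*Privacy and completeness.* Suppose $D$ and $D_u$ are disjoint and $|D|\le N$. Then $g_D$ and $g_{D_u}$ are coprime. The map $r\mapsto y$ is linear from $\mathbb F_p^{2Nq}$ to itself. If $y=0$, Eq. 2 shows that $g_D$ divides $r^\star$. Then every $u_i=0$, and so $r=y=0$.

The map is therefore bijective, and $y$ is exactly uniform for every such $D$. In particular, each $y^\star(z)$ is uniform on $\mathbb F_p$, so the audit rejects with probability at most $m/p\le\delta$.

*Real parameters.* Represent field elements by $0,\dots,p-1$, and write the queries in matrix form as $y=r+Au\bmod p$. Over the integers,
$$r+Au=y+pc$$
for a carry vector $c$ with entries in $[0,dp]$. The carries could reveal information about $D$, so we mask them.

Let $\ell=\lceil d^2p/\delta\rceil$, and let $w$ be uniform on $\{0,\dots,\ell-1\}^{2Nq}$. Put $s=2\sigma\sqrt{2\log(2d/\delta)}$. For $|D|\le N$, the learner releases
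$$\theta=s\,(r+pw,\ u).$$
The queries are the rows of $[\,I\ \ A\,]$. Their noiseless answers form the vector $s\,(y+p(w+c))$.

Given $r$, the law of $w+c$ is within $\sum_ic_i/\ell\le\delta$ of the law of $w$. In the disjoint case, the answer vector is thus within $\delta$ of $s\,(y+pw)$ with $y$ and $w$ independent and uniform. This law does not depend on $D$, and observation noise cannot increase the distance.

The auditor divides by $s$, rounds, and reduces modulo $p$. This recovers $y$ unless some noise term has magnitude at least $s/2$. That event has probability at most $2d\exp(-s^2/(8\sigma^2))=\delta$.

Finally, $T\le d$, $\|x\|\le p\sqrt d$ and $\|\theta\|\le sp\ell\sqrt d$, which bounds $\Gamma$. ∎

**Corollary 4.3 (The Quadratic Threshold Is Attained).** *For every $n$, $m$ and $\delta$, there are a distribution, a learner and an audit with error at most $4\delta$ against one skip, $\bar\beta_1\le4\delta$ and polynomially bounded $\Gamma$, in each of the following settings:*

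1. *$W$ is empty and $d=O(n+\sqrt{nm})$.*
2. *$W=D_r$ and $d=O(\sqrt m)$.*

*Proof.* Let $\mu$ be uniform on $\mathbb F_p$. For part 1, take $N=n+1$ and the least prime $p\ge Nm/\delta$. Then $D_r\cup\{z^*\}$ meets $D_u$ with probability at most $\delta$, and Theorem 4.2 applies.

For part 2, take $N=1$ and the least prime $p\ge m/\delta$. The learner encodes the single element $\sum_{z\in D}z$. The auditor tests it against the $m$ values $z_i+\sum_{z\in D_r}z$. A skipped deletion always produces a listed value. The non-member endpoint does so only if $0\in D_u$, and the member endpoint only if $z^*\in D_u$. Each event has probability at most $\delta$. ∎

By part 2, the threshold in Theorem 3.6 is optimal up to its logarithm for every $n$. By part 1, it is also optimal without side information when $n$ is bounded.

## 5 Discussion and Future Work

Tang et al. [1] discuss three ways to reduce audit leakage. Our results bear on each.

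**Query restriction.** A restricted audit is still an audit, so the lower bounds apply to it. Below the linear threshold, querying only the deleted inputs attains the minimax rate on the instance of Theorem 4.1. Above it, no choice of queries helps.

**Differential privacy.** Suppose the transcript of a member-complete audit is $(\varepsilon_0,\delta_0)$-differentially private in $z^*$, with $e+\delta_0<1$. The attacks above then force
$$1-e-K\varepsilon\le\exp(\varepsilon_0)/K+\delta_0.$$
Optimizing over $K$ gives $\exp(\varepsilon_0)\ge(1-e-\delta_0)^2/(4\varepsilon)$. The privacy parameter must therefore diverge as $\varepsilon\to0$, even at constant audit error.

**Cryptographic structure.** Theorem 4.2 obtains statistical zero knowledge through ordinary linear queries, with no computational assumption. By Remark 3.5, Gaussian parameter noise cannot do the same when $m\gg d$.

Two questions remain. Without side information, the threshold lies between about $d^2/n$ and $d^2\log m$ when $n\le cd$, and we do not know its dependence on $n$. We also do not know a learner used in practice that reaches the quadratic threshold.

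## 6 Conclusion

**Contributions.** We determined the strongest transfer from audit accuracy to retained-set leakage that holds for all queries, learners and distributions at a given rank. With known endpoints, its order is $\min\{1/k,\ m/(k^2d)\}$, and for one skip it reaches $1-e-o(1)$ once $m\gg d$. Secret coins permit zero-knowledge audits of quadratically many deletions, which is optimal up to a logarithm.

**Limitations.** Our lower bounds assume independent records, exact honest unlearning and Gaussian observation noise. The behavioral rank of a fully trained deep network may be too large for them to be informative. The attacks are likelihood-ratio tests and need not be efficient.

Theorem 4.2 covers one unlearned set per draw of the coins, and it is sound against owners who run the prescribed learner. It does not bind the appended parameters to the rest of a model, so it does not settle the forgery part of the question in [1].

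## Appendix A: Proof of Lemma 3.2

Condition on $W$ throughout. For a function $\psi$ of the query, define under $P_\emptyset$
$$M(\psi)=\frac1\sigma\sum_t\psi(x_t)\zeta_t,\qquad V(\psi)=\frac1{\sigma^2}\sum_t\psi(x_t)^2,\qquad L(\psi)=\exp\big(M(\psi)-V(\psi)/2\big).$$
The factors from the query rule cancel, so $L(\psi)$ is the likelihood ratio for answers shifted by $\psi$. Hence
$$\mathbb E[L(\psi)\mid D_u]=1\quad\text{for every }\psi.\tag{3}$$

We have $L_z=L(\psi_z)$, where $\psi_z=f_{\theta_z}-f_{\theta_\emptyset}$. The linear approximation $\tilde\psi_z=\langle\phi,v\rangle$, with $v=v(z)$, satisfies
$$L(\tilde\psi_z)=\exp\big(\langle X,v\rangle-v^\top Gv/2\big),\tag{4}$$
where $X=\sigma^{-1}\sum_t\zeta_t\phi(x_t)$ and $G=\sigma^{-2}\sum_t\phi(x_t)\phi(x_t)^\top\succeq0$.

Steps 1 and 2 are conditional on $D_u$ and hold for every $z$. They therefore apply to both deleted and fresh records.

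**Step 1: Removing the distortion.** We show that
$$\mathbb E\big|L(\psi_z)\wedge K-L(\tilde\psi_z)\wedge K\big|\le7\xi\sqrt K.\tag{5}$$
Assume $\xi>0$. Put $\chi=\psi_z-\tilde\psi_z$ and $\psi^s=\tilde\psi_z+s\chi$ for $s\in[0,1]$. Since $\xi\le1/2$, we have $|\chi|\le2\xi|\psi^s|$ pointwise. For fixed $s$, write
$$V=V(\psi^s),\qquad \zeta_t'=\zeta_t-\frac{\psi^s(x_t)}{2\sigma},\qquad S=\frac1\sigma\sum_t\chi(x_t)\zeta_t'.$$
Then
$$\left|\frac d{ds}\log L(\psi^s)\right|=\left|S-\frac1{2\sigma^2}\sum_t\chi(x_t)\psi^s(x_t)\right|\le|S|+\xi V.$$
Also $L\,\mathbf 1\{L\le K\}\le\sqrt{KL}$ and $\sqrt{L(\psi^s)}=L(\psi^s/2)\exp(-V/8)$.

Let $\mathbb E'$ denote expectation under the law with density $L(\psi^s/2)$. Under this law, the $\zeta_t'$ are the standard Gaussian noise variables. We obtain
$$\mathbb E\left|\frac d{ds}\big(L(\psi^s)\wedge K\big)\right|\le\sqrt K\ \mathbb E'\big[(|S|+\xi V)\exp(-V/8)\big].$$
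Eq. 3 under the new law gives
$$\mathbb E'\exp\left(\pm\frac S{4\xi}-\frac{V(\chi)}{32\xi^2}\right)=1.$$
Since $V(\chi)\le4\xi^2V$ and $|S|\le4\xi\cosh(S/(4\xi))$, the term containing $|S|$ is at most $4\xi$. The other term is at most $3\xi$, because $V\exp(-V/8)\le3$. Integrating over $s$ proves Eq. 5.

**Step 2: Truncation.** Now write $M=\langle X,v\rangle$ and $V=v^\top Gv$, and let
$$F=1\wedge\frac{\exp(M-V/2)}K.$$
For $H>0$, define $F^H$ by clipping $M$ to $[-H,H]$ and replacing $V$ by $V\wedge4H$.

If $M\le H$, either nothing is clipped or both $F$ and $F^H$ are at most $\exp(-H)$. If $M>H$, then $F^H\le F$ when $V\le4H$, and $F^H\le\exp(-H)$ otherwise. Hence
$$|F-F^H|\le\exp(-H)+F\,\mathbf 1\{M>H\}.$$
Use $F\le\exp(M/2-V/4)$ and $\mathbf 1\{M>H\}\le\exp((M-H)/5)$. Since $0.7^2/2\le1/4$,
$$\mathbb E\big[F\,\mathbf 1\{M>H\}\big]\le\exp(-H/5)\,\mathbb E\,L(0.7\tilde\psi_z)=\exp(-H/5).$$
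Therefore
$$\mathbb E|F-F^H|\le2\exp(-H/5).\tag{6}$$

**Step 3: Uniform convergence.** The vectors $v_i=v(z_i)$ are independent and identically distributed. For a function class $\mathcal F$ and independent random signs $\epsilon_i$, put
$$\mathfrak R(\mathcal F)=\mathbb E\sup_{g\in\mathcal F}\frac1m\sum_i\epsilon_ig(v_i).$$
We use the following standard facts [22, 23].

- If $\mathcal F$ contains a constant function, the expected largest absolute difference between empirical and population means is at most $4\mathfrak R(\mathcal F)$.
- $\mathfrak R$ is subadditive under sums of classes. Negating a class or taking mixtures of its members does not increase it.
- Composition with a scalar $a$-Lipschitz function multiplies $\mathfrak R$ by at most $a$.
- Indicators of halfspaces in $\mathbb R^d$ have $\mathfrak R\le h:=C_0\sqrt{d/m}$, for a universal $C_0$.

The clipped value of $M$ equals
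$$\int_0^H\big(\mathbf 1\{\langle X,v\rangle>s\}-\mathbf 1\{-\langle X,v\rangle>s\}\big)\,ds.$$
As $X$ varies, this class has complexity at most $2Hh$.

For the quadratic term, draw $g\sim\mathcal N(0,G)$ and an independent $\rho\ge0$ with $\Pr[\rho>s]=\exp(-s^2/2)$. Then
$$b_G(v):=1-(1+v^\top Gv)^{-1/2}=\mathbb E_g\big[1-\exp(-\langle g,v\rangle^2/2)\big]=2\Pr[\langle g,v\rangle>\rho].$$
So $b_G$ is twice a mixture of halfspace indicators. The class $\{b_G:G\succeq0\}$ has complexity at most $2h$, although it has order $d^2$ parameters.

Next, $V\wedge1=((1-b_G)^{-2}-1)\wedge1$ is a 6-Lipschitz function of $b_G$. Rescaling $G$ shows that the class of functions $(V\wedge4H)/2$ has complexity at most $24Hh$.

The map $u\mapsto1\wedge(\exp(u)/K)$ is 1-Lipschitz. Thus the class of all $F^H$, over all $X$ and all $G\succeq0$, has complexity at most $26Hh$. It contains a constant function, so its expected uniform deviation is at most $104Hh$.

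Apply Eqs. 5 and 6 to both averages in $\mathsf{gap}_K$. This gives
$$\mathsf{gap}_K\le14\xi\sqrt K+K\left(4\exp(-H/5)+104\,C_0H\sqrt{d/m}\right).$$
Taking $H=\frac52\log(2+m/d)$ proves the lemma. ∎

**Proof of Remark 3.5.** Steps 2 and 3 use only the form of Eq. 4 and the fact that it has conditional mean one for every $v$. With secret noise $b\sim\mathcal N(0,\Sigma)$, the likelihood ratio of a parameter shift $v$ is
$$\frac{\mathbb E_b\exp\big(\langle X,v+b\rangle-(v+b)^\top G(v+b)/2\big)}{\mathbb E_b\exp\big(\langle X,b\rangle-b^\top Gb/2\big)},$$
where $X$ is computed from the answers after subtracting $f_{\theta_\emptyset}$. Completing the square gives the form of Eq. 4 again, with matrix
$$G^{1/2}\big(I+G^{1/2}\Sigma G^{1/2}\big)^{-1}G^{1/2}\succeq0.$$
It has mean one because it is a likelihood ratio. This proves the claim for Theorem 3.3. For Theorem 3.4, use an independent copy of $b$ in each run. The runs remain independent, and a product of likelihood ratios of this form has the same form. ∎

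## Appendix B: Rank of Logistic Regression

Let inputs and queries lie in the unit ball. Let the learner minimize the average logistic loss plus $\frac\lambda2\|\theta\|^2$. Each loss gradient has norm at most one, so adding $k$ records changes the gradient of the objective by at most $2k/(n+k)$. Strong convexity then gives
$$\|\theta_B-\theta_\emptyset\|\le\frac{2k}{\lambda n}.$$
The logistic function $s$ satisfies $|s''|\le s'$. Hence
$$|s(a+u)-s(a)-s'(a)u|\le(\exp|u|-1)\,|s'(a)u|.$$
The inequality in Definition 3 follows with $\phi(x)=s'(\langle\theta_\emptyset,x\rangle)\,x$, $v(B)=\theta_B-\theta_\emptyset$ and $\xi=\exp(2k/(\lambda n))-1$. ∎
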